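# On the Straightness of Rectified Flow for Mixtures of Three and Four Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified Flow (RF) is retrained on its own samples in the hope that the second flow (2-RF) moves along straight lines. For mixtures of Gaussians with a common isotropic covariance, this is known to succeed when there are two components or when the means are close together, and it is known to fail for some mixtures. We ask which *shapes* of the set of means guarantee success at every separation. For three components we give a complete answer. The 2-RF is straight for all weights and variances if and only if the triangle of means is **not acute, or is equilateral**. Dually, it is straight for all triangles and variances if and only if the **weights are equal**.

The equilateral exception does not extend to larger simplices. Mixtures centered at one-hot vectors are always straightened if and only if there are at most three categories. Equal weights also stop being sufficient at four components, where we give explicit counterexamples with orthogonal means. Hence the least number of components for which straightness can fail is three, and it is four for equal weights.

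## 1 Introduction

Flow matching generates samples by integrating an ordinary differential equation (ODE) from noise to data (Lipman et al., 2023; Albergo and Vanden-Eijnden, 2023). Rectified Flow (Liu et al., 2023) adds a reflow step, in which a second flow is fitted to the noise–sample pairs produced by the first. If the segments joining these pairs do not collide, the second flow has no discretization error. Lee et al. (2024) argued heuristically that collisions should be rare for realistic data.

Bansal et al. (2024) turned this into a mathematical question about Gaussian mixtures. They proved straightness for two components and noted that their geometric argument does not reach three. For more components they required the Jacobian of the transport map to have a positive semidefinite symmetric part, and verified this when the means lie within two standard deviations of each other. They conjectured that every Gaussian mixture is straightened.

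Their Jacobian condition can fail at small variance, by a result of Pierret et al. that is reported in Pham et al. (2026). Pham et al. (2026) refuted the conjecture itself by constructing non-straight mixtures. They also proved straightness under either of two conditions: the velocity gradients commute, or the time integral of their spectral spread is less than $2\pi$. For mixtures, the second condition gives a better bound on the separation of the means.

Outside the commuting case, these guarantees say nothing about well-separated means. A condition that survives as the variance tends to zero can depend only on the weights and on the shape of the configuration. This paper finds such conditions.

We first classify the triangles that are straightened for all weights, and the weights that are straightened for all triangles. The positive results need no bound on the separation, and they cover mixtures for which all the criteria above fail. We then treat more components. Among configurations in which every triangle is acute, which include all sets of three or more nonzero orthogonal vectors, only the equilateral triangle is straightened for all weights and variances.

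**Notations.** Throughout, $d\ge 2$. A dot denotes differentiation in the time $\tau$ defined below. For unit vectors $\mathbf e,\mathbf f$ we write $A_{\mathbf{ef}}=\langle \mathbf e,A\mathbf f\rangle$ and $\delta_{\mathbf e}=\langle\delta,\mathbf e\rangle$. Positive constants $c,C$ may change from line to line.

## 2 Preliminaries

**Rectified flow.** Let $X_0\sim N(0,I_d)$ and $X_1\sim\rho_1$ be independent, and let $X_t=(1-t)X_0+tX_1$. The first rectified flow (1-RF) solves
$$dZ_t=v_t(Z_t)\,dt,\qquad v_t(x)=\mathbb E[X_1-X_0\mid X_t=x],\qquad Z_0\sim N(0,I_d).$$

**Straight couplings.** Put $H_t(Z_0)=(1-t)Z_0+tZ_1$. The coupling $(Z_0,Z_1)$ is *straight* if $\mathbb E[Z_1-Z_0\mid H_t(Z_0)]=Z_1-Z_0$ almost surely, for almost every $t$. This is the condition under which 2-RF follows the segments from $Z_0$ to $Z_1$ (Liu et al., 2023).

**Gaussian mixtures.** Our targets are
$$\rho_1=\sum_{l=1}^K p_l\,N(\mu_l,\sigma^2I_d),$$
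with distinct means, positive weights and $\sigma>0$. We call the mixture *straight* if its 1-RF coupling is straight.

A change of variables removes $\sigma$ from the dynamics (Appendix A.1). Consider
$$\frac{dy}{ds}=\sum_l w_l\mu_l,\qquad w_l\propto p_l\exp\Big(s\langle y,\mu_l\rangle-\frac{s^2}{2}\|\mu_l\|^2\Big),\qquad \sum_l w_l=1. \tag{1}$$
If $y(0)=Z_0$, then $Z_1=\sigma\,y(1/\sigma)$. In the time $\tau=s^2/2$, the Jacobian $J=\partial y/\partial y(0)$ satisfies
$$\dot J=AJ,\qquad J(0)=I_d,\qquad A=\sum_{l<m}w_lw_m(\mu_l-\mu_m)(\mu_l-\mu_m)^\top. \tag{2}$$
Decreasing $\sigma$ therefore amounts to running the same system for longer.

Bansal et al. (2024) deduce straightness from local invertibility and properness of $H_t$. Counting preimages with signs turns their argument into an equivalence.

**Lemma 1.** *The mixture is straight if and only if $\det(I_d+\lambda J)\ge0$ at time $\tau=1/(2\sigma^2)$, for every $\lambda>0$ and every initial point.*

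The proof is in Appendix A.2. In the plane, Lemma 1 says that straightness fails exactly when some $J$ has two distinct negative eigenvalues.

## 3 Which mixtures of three Gaussians are straight?

### 3.1 Two classifications

We count three collinear points as a non-acute triangle.

**Theorem 1 (Shapes).** *Fix three means. The mixture is straight for all weights and all $\sigma$ if and only if their triangle is non-acute or equilateral. For every other triangle, there are weights for which the mixture is non-straight for all sufficiently small $\sigma$.*

**Theorem 2 (Weights).** *Fix three weights. The mixture is straight for all means and all $\sigma$ if and only if $p_1=p_2=p_3$. For all other weights, there is a triangle for which the mixture is non-straight for all sufficiently small $\sigma$.*

Thus the equilateral triangle is isolated among the shapes that are always straightened. Both theorems are proved in Appendix C.3.

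### 3.2 Sufficient conditions for straightness

The first condition allows any number of components.

**Proposition 1.** *Suppose that the means lie in a plane and that, in some orthonormal frame of this plane, both coordinates of $\mu_l$ are non-decreasing in $l$. Then the mixture is straight for all weights and all $\sigma$.*

Here (2) is a cooperative system (see Smith, 1995), so $J$ has non-negative entries. The proposition covers every non-acute triangle. Indeed, if the angle at $\mu_2$ is at least $\pi/2$, then $\mu_2-\mu_1$ and $\mu_3-\mu_2$ lie in a common quadrant.

An acute triangle has no such frame, and the evolution of the posterior weights $w_l$ becomes essential.

**Proposition 2.** *Let the means form an acute triangle, with angle $\alpha_l$ at $\mu_l$. Suppose that they can be labeled so that*
$$\alpha_1\le\alpha_2\le\alpha_3\qquad\text{and}\qquad p_1\cot\alpha_1\ge p_2\cot\alpha_2\ge p_3\cot\alpha_3 .$$
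*Then the mixture is straight for every $\sigma$.*

The hypothesis holds for every acute triangle with equal weights, and for the equilateral triangle with any weights.

**Proof sketch.** A negative eigenvalue requires a tangent vector to make a half-turn. Whether it can pass the direction of an edge or an altitude is decided by the ranking of the numbers $w_l\cot\alpha_l$. Under the hypothesis, two of these numbers can exchange places only once. After an exchange they separate fast enough to trap the vector before it completes the turn. See Appendix B.2.

**Remark 1.** In Proposition 2, exclude the case where the triangle is equilateral and the weights are also equal. For small $\sigma$, the symmetric part of $J$ then has a negative eigenvalue along some trajectory. Hence the coupling is straight but is not the Monge map, and the velocity gradients do not commute. Their integrated spectral spread also tends to infinity as $\sigma\to0$. So neither the criteria of Bansal et al. (2024) nor Theorem 3.1 of Pham et al. (2026) apply. See Appendix C.6.

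### 3.3 How straightness fails

**Intuition.** Consider a trajectory that stays undecided among the three components for a long time. Its posterior mean drifts along a line, determined by the weights, toward the *circumcenter*. The matrix $A$ is isotropic exactly when the posterior mean is the *orthocenter*. These two centers coincide only for the equilateral triangle.

When they differ, the line can be made to cross an altitude between the orthocenter and a vertex. There the flow expands fastest along the altitude. A tangent vector that starts along the opposite edge first turns toward the altitude and then tips over to the other side. If the trajectory next rules out the vertex, the vector grows along the edge with its sign reversed.

This resembles the sign change of a real eigenvector around a degeneracy (Herzberg and Longuet-Higgins, 1963). Appendix C.2 gives the rigorous argument.

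## 4 Beyond three components

Equal side lengths and equal weights each guarantee straightness for three components. Neither does so for four.

**Theorem 3.**

*(a) If three of the means form an acute non-equilateral triangle, or four of them form a regular tetrahedron, then the mixture is non-straight for some weights and some $\sigma$.*

*(b) Let the weights be equal and the means be nonzero and pairwise orthogonal. Suppose that four of the means have distinct squared lengths, the largest less than three times the smallest. Then the mixture is non-straight for all sufficiently small $\sigma$.*

*(c) For every $K\ge4$, there is a non-straight mixture of $K$ equally weighted Gaussians in the plane.*

The proof is in Appendices C.4 and C.5. For an explicit instance of (b), take equal weights on four orthogonal vectors of lengths $5,6,7,8$. Orthogonal means are the usual idealization of high-dimensional data, so high dimension does not by itself give exact straightness.

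**Corollary 1.** *Let $K\ge3$, and suppose that every triangle formed by the means is acute. Then the mixture is straight for all weights and all $\sigma$ if and only if $K=3$ and the triangle is equilateral. In particular, one-hot means have this property if and only if there are at most three of them.*

Indeed, part (a) forces every triangle to be equilateral, and then any four means would form a regular tetrahedron. The converse is Theorem 1, and $K\le 2$ is covered by Proposition 1.

## 5 Conclusion

For three Gaussians, we have determined which shapes and which weights make one reflow exact at every separation. With a common isotropic covariance, failure first occurs at three components in general, and at four for equal weights or one-hot means. Our results concern exact straightness at the population level. They do not bound the amount of crossing from below, and it may be very small in our examples.

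**Open problem.** Proposition 1 and Theorem 3(a) leave a gap for four or more means that include non-acute triangles. A classification of these configurations remains open. We also do not know whether equal weights on a regular simplex always give a straight mixture.

# Appendix

We repeatedly use the invariance criterion of Nagumo (1942) for linear ODEs with continuous coefficients. A cone defined by finitely many linear inequalities $\phi(\delta)\ge0$ is forward invariant if, at each of its points, every $\phi$ that vanishes has non-negative derivative along the ODE.

## A Proofs for the preliminaries

### A.1 The change of variables

Let $\sigma_t^2=(1-t)^2+t^2\sigma^2$. Given component $l$, we have $X_t\sim N(t\mu_l,\sigma_t^2I_d)$, and the conditional velocity is $\mu_l+(\sigma_t'/\sigma_t)(x-t\mu_l)$. The velocity $v_t$ is the posterior average of these.

Put $Z_t=\sigma_t y(s)$ with $s=t/\sigma_t$, which increases from $0$ to $1/\sigma$. The posterior weights become the $w_l$ of (1). Since $\sigma_t\,ds/dt=1-t\sigma_t'/\sigma_t$, the ODE becomes (1). Its field is smooth and bounded, so it generates diffeomorphisms of $\mathbb R^d$. The gradient of the field is $sA$, which gives (2). In particular, $\det J>0$.

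Translating the means by $b$ adds $sb$ to $y$ and leaves $J$ unchanged. Scaling the means and $\sigma$ by a common factor leaves the final $J$ unchanged. Finally, $J$ preserves the span of the differences $\mu_l-\mu_m$ and is the identity on its orthogonal complement. We may therefore work in this span.

### A.2 Proof of Lemma 1

Since $Z_1-Z_0=(H_t(Z_0)-Z_0)/t$, straightness means that, for almost every $t$, $Z_0$ is almost surely a function of $H_t(Z_0)$.

The map $H_t$ is a positive multiple of the identity plus a bounded map. It is therefore proper and has degree one: the signs of $\det\nabla H_t$ at the preimages of any regular value sum to one. These are the signs of $\det(I+\lambda J)$, where $\lambda=t\sigma/(1-t)$.

Suppose that the determinants are non-negative. Then every regular value has exactly one preimage. For each initial point, the determinant is a nonzero polynomial in $\lambda$. By Fubini's theorem, the critical points of $H_t$ form a null set for almost every $t$. The critical values form a null set by Sard's theorem, and hence so do their non-critical preimages. Thus $H_t(Z_0)$ is almost surely a regular value and determines $Z_0$.

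Conversely, suppose that a determinant is negative. This persists for an interval of $t$. For each such $t$, some regular value has a preimage of negative sign, and so it has another preimage. Hence $H_t$ maps two disjoint open sets diffeomorphically onto the same open set. As $Z_0$ has a positive density, it is not almost surely a function of $H_t(Z_0)$. ∎

### A.3 Orthocentric coordinates

Suppose that there are $a_1,\dots,a_K>0$ such that
$$\|\mu_l-\mu_m\|^2=a_l+a_m\qquad(l\ne m). \tag{3}$$
This holds for nonzero orthogonal means, with $a_l=\|\mu_l\|^2$, and for regular simplices. A triangle satisfies (3) exactly when it is acute, and then $a_l=2\,\mathrm{Area}\cdot\cot\alpha_l$.

Such means are congruent to orthogonal vectors of lengths $\sqrt{a_l}$, so they are affinely independent. Translate them so that $\sum_l\mu_l/a_l=0$. For a triangle, this puts the orthocenter at the origin. Then
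$$\langle\mu_l,\mu_m\rangle=a_l\mathbf 1_{l=m}-\kappa,\qquad \kappa=\Big(\sum_l 1/a_l\Big)^{-1}.$$
Define
$$r_l=a_lw_l,\qquad u_l(\tau)=\frac{a_l}{2}+\frac{\log(a_lp_l)}{2\tau}.$$

**The weights.** By (1),
$$\log\frac{r_l}{r_m}=\log\frac{a_lp_l}{a_mp_m}+s\langle y,\mu_l-\mu_m\rangle-\tau(a_l-a_m),$$
and $\frac{d}{ds}\langle y,\mu_l-\mu_m\rangle=r_l-r_m$. Differentiating and eliminating $y$ gives
$$\frac{d}{d\tau}\log\frac{r_l}{r_m}=r_l-r_m+\frac1{2\tau}\log\frac{r_l}{r_m}-(u_l-u_m). \tag{4}$$
For $\ell=\log(r_l/r_m)$, this reads
$$\dot\ell=G\ell-(u_l-u_m), \tag{5}$$
where $G-1/(2\tau)$ is the logarithmic mean of $r_l$ and $r_m$, and so lies between them.

By affine independence, any positive probability vector can be prescribed as the value of $w$ at any given positive time. Equation (5) also gives the following fact immediately.

**Lemma 2.** *Suppose that $u_i\ge u_j$ at all positive times and that $r_j\ge r_i$ at some $\tau_0>0$. Then, from $\tau_0$ on,*
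$$\frac{d}{d\tau}\log\frac{r_j}{r_i}\ge r_j-r_i\ge0.$$
*If $u_i>u_j$ at all positive times, then $r_j>r_i$ after $\tau_0$.*

**Tangent vectors.** Let $\dot\delta=A\delta$, with $\delta$ in the span of the means. Put $\delta_l=\langle\delta,\mu_l\rangle$ and $\bar\delta=\sum_lw_l\delta_l$. Then
$$\dot\delta_l=r_l(\delta_l-\bar\delta),\qquad \sum_l\frac{\delta_l}{a_l}=0,\qquad \|\delta\|^2=\sum_l\frac{\delta_l^2}{a_l}. \tag{6}$$
In particular,
$$\delta_l=\delta_m\quad\Longrightarrow\quad \dot\delta_l-\dot\delta_m=(r_l-r_m)(\delta_l-\bar\delta). \tag{7}$$

For a triangle with $\{i,j,k\}=\{1,2,3\}$, the constraint in (6) also gives
$$\delta_k=0\quad\Longrightarrow\quad \dot\delta_k=-r_k(r_j-r_i)\,\delta_j/a_j. \tag{8}$$
Let $\mathbf e$ and $\mathbf f$ be the unit vectors along $\mu_i-\mu_j$ and $\mu_k$. They are orthogonal. The three means have $\mathbf e$-coordinates $(a_i,-a_j,0)/\sqrt{a_i+a_j}$. The $\mathbf f$-coordinates of $\mu_i$ and $\mu_j$ agree, and that of $\mu_k$ is larger by $a_k/\|\mu_k\|$. Since $A$ is the covariance of the means under $w$,
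$$A_{\mathbf{ef}}=-\frac{r_k\,(r_i-r_j)}{\|\mu_k\|\sqrt{a_i+a_j}}. \tag{9}$$
If $r_i=r_j$, both vectors are eigenvectors of $A$. By (6), their eigenvalues are $r_i$ and $(1-w_k)r_k+w_kr_i$. Thus
$$r_i=r_j\quad\Longrightarrow\quad A_{\mathbf{ff}}-A_{\mathbf{ee}}=(1-w_k)(r_k-r_i). \tag{10}$$

## B Proofs of straightness

### B.1 Proof of Proposition 1

In the given frame, every term of $A$ in (2) has non-negative entries. So $J$ has non-negative entries too. In the plane,
$$\det(I+\lambda J)=1+\lambda\operatorname{tr}J+\lambda^2\det J>0,$$
and Lemma 1 applies. ∎

### B.2 Proof of Proposition 2

The hypothesis says that $a_l$ and $a_lp_l$ are both non-increasing in $l$. Hence $u_1\ge u_2\ge u_3$ at all positive times.

**Lemma 3 (Trapping).** *Let $i<j$. Suppose that $\delta_i=\delta_j=1$ and $r_j\ge r_i$ at some $\tau_0>0$. Then $1\le\delta_i\le\delta_j$ at all later times.*

*Proof.* By Lemma 2, $r_j\ge r_i$ from $\tau_0$ on. Let $k$ be the third index. By (7) and (8), the cone $\{\delta_k\le0,\ \delta_j\ge\delta_i\}$ is invariant from $\tau_0$ on, and it contains $\delta(\tau_0)$. This proves $\delta_j\ge\delta_i$.

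Whenever $\delta_i=\delta_j=1$, we have $\delta_k<0$. Then $\bar\delta<1$ and $\dot\delta_i>0$. In particular, $\delta_i>1$ just after $\tau_0$. Suppose that $\delta_i$ first returns to $1$ at time $\tau_1$. Put
$$\varrho=r_j/r_i,\qquad \Psi=\varrho(\delta_i-1)-(\delta_j-1).$$
Lemma 2 gives $\dot\varrho\ge r_j(\varrho-1)$. The terms containing $\bar\delta$ cancel in $\dot\Psi$, so on $[\tau_0,\tau_1]$
$$\dot\Psi=\dot\varrho(\delta_i-1)+r_j(\delta_i-\delta_j)\ge r_j\Psi .$$
As $\Psi(\tau_0)=0$, we get $\Psi(\tau_1)\ge0$, that is, $\delta_j(\tau_1)\le1$. Hence $\delta_i=\delta_j=1$ at $\tau_1$, and so $\dot\delta_i(\tau_1)>0$. This is impossible at a first return from above. ∎

**Failure requires a half-turn.** Suppose that the mixture is not straight. By Lemma 1, some final $J$ has distinct negative eigenvalues $\nu_1,\nu_2$. Let $\Phi(\varphi)$ be the total signed angle through which $\delta$ turns when its initial direction is $\varphi$. At the eigendirection of $\nu_1$, the angle $\Phi$ is an odd multiple of $\pi$, and $\Phi'=\nu_2/\nu_1-1\ne0$. Therefore $|\Phi|>\pi$ on a nonempty open set of directions.

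Choose such a direction outside the six lines $\{\delta_l=\delta_m\}$ and $\{\delta_l=0\}$. In the sense of rotation given by the sign of $\Phi$, these lines have the cyclic order
$$\delta_i=\delta_j,\quad \delta_i=0,\quad \delta_k=\delta_i,\quad \delta_k=0,\quad \delta_j=\delta_k,\quad \delta_j=0 \tag{11}$$
for some labeling $(i,j,k)$. Replacing $(i,j,k)$ by $(k,i,j)$ shifts the list by two places.

Lift the angle of $\delta$ to $\mathbb R$. Consider the first times at which it reaches each of the next six lines in that sense of rotation. These times are positive and increasing, and at each of them the angular velocity is zero or has the sign of $\Phi$. By (7) and (8),
$$r_j\ge r_i\ \text{ on reaching }\delta_i=\delta_j,\qquad r_j\ge r_k\ \text{ on reaching }\delta_i=0. \tag{12}$$
The same holds for the shifted labelings.

**A half-turn is impossible.** At least one of the ordered pairs $(i,j)$, $(k,i)$, $(j,k)$ is increasing. For an increasing pair, (12) lets us apply Lemma 3 to a multiple of $\delta$ when the two coordinates tie. The next line in (11) is then never reached. So this tie must be the last of the six lines.

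It follows that exactly one pair is increasing. After shifting the labels, it is $(i,j)$, and thus $i<k<j$.

The first line reached is then $\delta_i=0$. By (12) and Lemma 2, $r_j\ge r_k$ from that time on. The fourth line is $\delta_j=\delta_k$. There Lemma 3 applies to the pair $k<j$, and shows that $\delta_j$ never vanishes afterwards. But the fifth line is $\delta_j=0$, a contradiction. ∎

## C Proofs of non-straightness

### C.1 Two lemmas on trajectories

Assume (3), with $K$ fixed and all $a_l$ in a fixed compact subset of $(0,\infty)$. Constants may depend on $K$ and on this set.

The first lemma produces a trajectory that never decides between two components. It uses a shooting argument in the manner of Ważewski (1947).

**Lemma 4.** *There is a constant $M$ with the following property. Let $\tau_1>0$, and suppose that for all $\tau\ge\tau_1$,*
$$0<u_i-u_j\le a_i/2,\qquad u_l\ge u_j\ \text{ for all }l.$$
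*Prescribe values $r_l/r_j\in(0,\frac12]$ at time $\tau_1$ for $l\ne i,j$. Then some trajectory with these values satisfies the following.*

*(i) On $[\tau_1,\infty)$, we have $1\le r_i/r_j\le M$, the quantity $r_j$ is bounded below by a positive constant, and the other ratios $r_l/r_j$ decrease exponentially.*

*(ii) Let $\mathbf e$ be the unit vector along $\mu_i-\mu_j$. There are a positive function $\Lambda(\tau)$ and a vector $n$ such that $J/\Lambda\to\mathbf e n^\top$. If $\langle\mathbf e,Jx\rangle\to-\infty$, then $\langle n,x\rangle<0$.*

*(iii) If $\langle\mathbf e,J\mathbf e\rangle\to-\infty$, the mixture is non-straight for all sufficiently small $\sigma$.*

*Proof.* (i) While $r_i/r_j\in[1,M]$ and the other ratios are at most $\frac12$, we have $r_j\ge c/M$. By (4), each of the other log-ratios then has derivative at most $-r_j/2$. So a trajectory can leave this region only through $r_i/r_j=1$ or $r_i/r_j=M$.

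At the first boundary, the derivative of $\log(r_i/r_j)$ is $-(u_i-u_j)<0$. At the second, $w_i\ge1-C/M$. For large $M$ this gives $r_i-r_j>a_i/2$, so the derivative is positive.

Now vary the value of $r_i/r_j$ at $\tau_1$ over $[1,M]$. The values leading to the two kinds of exit form disjoint, relatively open sets, containing $1$ and $M$ respectively. By connectedness, some value belongs to neither.

(ii) Write $A=\beta\,\mathbf e\mathbf e^\top+E$, where $\beta=w_iw_j\|\mu_i-\mu_j\|^2$. By (i), $\beta\ge c$ after $\tau_1$, and $\|E\|$ decays exponentially. Put $\Lambda=\exp\int_0^\tau\beta$. Then
$$\frac{d}{d\tau}\frac{J}{\Lambda}=\big(-\beta(I-\mathbf e\mathbf e^\top)+E\big)\frac J\Lambda .$$
By Grönwall's inequality, $J/\Lambda$ is bounded. Its row along $\mathbf e$ has an integrable derivative and so converges. Its other rows are damped at rate $\beta$ and tend to zero.

Let $\delta=Jx$, and let $\delta^\perp$ be its component orthogonal to $\mathbf e$. For large $\tau$, the set $\{|\delta_{\mathbf e}|\ge\|\delta^\perp\|\}$ is forward invariant, because $\|E\|/\beta\to0$. Outside this set, the logarithmic derivative of $\|\delta^\perp\|$ is at most $2\|E\|$. An unbounded $\delta$ must therefore eventually stay in the set. There,
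$$\frac d{d\tau}\log|\delta_{\mathbf e}|=\beta+O(\|E\|),$$
so $\delta_{\mathbf e}/\Lambda$ has a nonzero limit. That limit is $\langle n,x\rangle$.

(iii) By (ii), $\langle n,\mathbf e\rangle<0$. For a large fixed $\lambda$,
$$\det(I+\lambda J/\Lambda)\to1+\lambda\langle n,\mathbf e\rangle<0.$$
Apply Lemma 1. ∎

The second lemma shows that, backward in time, the weights approach an equilibrium of (4). It is an elementary version of the slow–fast principle of Tikhonov (1952), measured in Hilbert's projective metric.

**Lemma 5.** *Let $w^*$ be a probability vector with support $S$, and put*
$$h=\max_{l,m\in S}\log\frac{w_l/w_l^*}{w_m/w_m^*}.$$
*For every $\varepsilon>0$ there is $\gamma>0$ with the following property. Suppose that on $[\tau_0,\tau_1]$,*
$$\frac1\tau\le\gamma,\qquad \sum_{l\notin S}w_l\le\gamma,\qquad |u_l-u_m-(a_lw_l^*-a_mw_m^*)|\le\gamma\quad(l,m\in S).$$
*Then $\|w-w^*\|_\infty\le\varepsilon$ on $[\tau_0,\ \tau_1-h(\tau_1)/\gamma]$.*

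*Proof.* Choose $\varepsilon'>0$ so that $h\le\varepsilon'$ and $\sum_{l\notin S}w_l\le\varepsilon'$ together imply $\|w-w^*\|_\infty\le\varepsilon$. Let $\tilde w$ be $w$ conditioned on $S$.

Suppose that $h\ge\varepsilon'$, and let $(l,m)$ attain the maximum. Then $\tilde w_l\ge w_l^*$ and $\tilde w_m\le w_m^*$. In at least one of these inequalities, the two sides differ by a factor of at least $\exp(\varepsilon'/2)$. Thus
$$a_l(\tilde w_l-w_l^*)-a_m(\tilde w_m-w_m^*)\ge c$$
for some $c>0$ independent of $\gamma$. Also $\log(r_l/r_m)\ge-C$.

By (4), $\dot h\ge c-C\gamma$ almost everywhere on $\{h\ge\varepsilon'\}$. Choose $\gamma\le\varepsilon'$ with $c-C\gamma\ge\gamma$. Then $h(\tau)>\varepsilon'$ forces $h(\tau_1)>\gamma(\tau_1-\tau)$, which proves the claim. ∎

### C.2 Reversal for three components

**Lemma 6.** *Consider a sequence of acute triangles and weights with $a_1>a_2$, $a_3\ge a_2$ and $a\to a^*\in(0,\infty)^3$. Put*
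$$B=\log\frac{a_2p_2}{a_1p_1},\qquad L=\frac{B}{a_1-a_2}.$$
*Suppose that $\liminf B>0$ and $L\to\infty$. Suppose also that there is a positive probability vector $w^*$ for which $r_l^*=a_l^*w_l^*$ satisfies*
$$r_1^*=r_2^*<r_3^*,\qquad u_3(L)-u_2(L)\to r_3^*-r_2^*.$$
*Then every sufficiently late member of the sequence is non-straight for all sufficiently small $\sigma$.*

*Proof.* Use the frame $\mathbf e,\mathbf f$ of Appendix A.3, with $(i,j,k)=(1,2,3)$. All constants are uniform along the sequence, and $L$ is large. We have
$$u_1-u_2=\frac B2\Big(\frac1L-\frac1\tau\Big),\qquad u_l(\tau)=\Big(1-\frac L\tau\Big)\frac{a_l}2+\frac L\tau\,u_l(L). \tag{13}$$

**Step 1: the trajectory.** By (10), there are $\varepsilon,g>0$ such that $\|w-w^*\|_\infty\le\varepsilon$ implies
$$A_{\mathbf{ff}}-A_{\mathbf{ee}}\ge g,\qquad \min_l w_l\ge g. \tag{14}$$
Take $\gamma$ from Lemma 5. By (13), the hypotheses of that lemma hold on $[(1-4\eta)L,(1+5\eta)L]$ for a small fixed $\eta>0$.

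Put $\tau_1=(1+5\eta)L$. By (13), for $\tau\ge\tau_1$ we have $0<u_1-u_2<a_1/2$ and $u_3\ge u_2$. Take the trajectory of Lemma 4 with $r_3/r_2=\frac12$ at $\tau_1$. Since $h(\tau_1)\le C$, Lemma 5 shows that (14) holds on
$$W=[(1-4\eta)L,\ (1+4\eta)L].$$

**Step 2: the sign change.** Let $\ell=\log(r_1/r_2)$. By (5),
$$\dot\ell=G\ell+\psi,\qquad \psi=\frac B2\Big(\frac1\tau-\frac1L\Big).$$
On $W$ we have $c\le G\le C$ and $|\ell|\le C$. The forcing $\psi$ is positive before $L$ and negative after $L$. Moreover, $|\psi|\ge c/L$ when $|\tau-L|\ge\eta L$.

We have $\ell\ge0$ on $[L,\infty)$, since a negative value would persist and contradict Lemma 4(i).

We also have $\ell<0$ on $[0,(1-2\eta)L]$. Otherwise $\ell\ge0$ and $\dot\ell\ge c\ell+c/L$ throughout $[(1-2\eta)L,(1-\eta)L]$. This would make $\ell$ at least $(\exp(c\eta L)-1)/L$, contradicting $|\ell|\le C$.

Variation of constants over $[\tau,\tau+1]$, together with the known sign of $\ell(\tau+1)$, now gives
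$$\ell\le-\frac cL\ \text{ on }W_-=[(1-4\eta)L,(1-3\eta)L],\qquad \ell\ge\frac cL\ \text{ on }W_+=[(1+\eta)L,(1+2\eta)L].$$
By (9), we obtain two conclusions:

- $A_{\mathbf{ef}}\ge0$ until the end of $W_-$, and $A_{\mathbf{ef}}\ge c/L$ on $W_-$.
- $A_{\mathbf{ef}}\le0$ after $L$, and $A_{\mathbf{ef}}\le-c/L$ on $W_+$.

**Step 3: the reversal.** Let $\delta=J\mathbf e$. Until the end of $W_-$ we have $\delta_{\mathbf e}>0$ and $\delta_{\mathbf f}\ge0$. On $W_-$, while $R=\delta_{\mathbf f}/\delta_{\mathbf e}$ is at most $1$,
$$\dot R=(A_{\mathbf{ff}}-A_{\mathbf{ee}})R+A_{\mathbf{ef}}(1-R^2)\ge\frac g2R+\frac cL .$$
So $R\ge1$ within time $O(\log L)$, which is shorter than $W_-$. By (14), the cone $\{\delta_{\mathbf f}\ge|\delta_{\mathbf e}|\}$ is invariant on $W$, whatever the sign of $A_{\mathbf{ef}}$. Hence $\delta$ lies in this cone throughout $W_+$.

On $W_+$, while $Q=\delta_{\mathbf e}/\delta_{\mathbf f}$ is non-negative,
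$$\dot Q=-(A_{\mathbf{ff}}-A_{\mathbf{ee}})Q+A_{\mathbf{ef}}(1-Q^2)\le-\frac g2Q-\frac cL .$$
So $Q$ becomes negative within time $O(\log L)$.

From then on $A_{\mathbf{ef}}\le0$. Hence $\delta_{\mathbf e}<0<\delta_{\mathbf f}$ persists, and $\dot\delta_{\mathbf e}\le A_{\mathbf{ee}}\delta_{\mathbf e}$. Since $A_{\mathbf{ee}}\ge c$ after $\tau_1$, we get $\delta_{\mathbf e}\to-\infty$. Lemma 4(iii) completes the proof. ∎

### C.3 Proofs of Theorems 1 and 2

The assertions of straightness follow from Propositions 1 and 2. It remains to construct the counterexamples.

**Theorem 1.** Label an acute non-equilateral triangle so that $a_1$ is largest and $a_2$ is smallest. Let $w^*\propto(1/a_1,1/a_2,2/a_3)$, so that $r_3^*=2r_1^*=2r_2^*$. For $L\to\infty$, choose weights with
$$a_lp_l\propto\exp\big(L(2r_l^*-a_l)\big).$$
Then $B=L(a_1-a_2)$ and $u_3(L)-u_2(L)=r_3^*-r_2^*$. Lemma 6 applies.

**Theorem 2.** Label the unequal weights so that $p_1<p_2$. Take the triangles with $a=(1+\epsilon,1,2)$, and let $\epsilon\downarrow0$. Then
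$$B\to\log(p_2/p_1)>0,\qquad L=B/\epsilon\to\infty,\qquad u_3(L)-u_2(L)\to\tfrac12.$$
Lemma 6 applies with $w^*=(3,3,4)/10$ and $r^*=(3,3,8)/10$. ∎

### C.4 Reversal for four components

**Lemma 7.** *Fix four means satisfying (3), and a positive probability vector $w^*$ for which $r_l^*=a_lw_l^*$ is strictly decreasing in $l$. Let the weights depend on a parameter $L\to\infty$, and suppose that:*

- *$u_1>u_2>u_3>u_4$ at all positive times;*
- *$u_3-u_4\le a_3/2$ for $\tau\ge L$;*
- *$u_l(L)-u_m(L)\to r_l^*-r_m^*$ for all $l,m$.*

*Then, for each large $L$, the mixture is non-straight for all sufficiently small $\sigma$.*

*Proof.* We use a trajectory that stays undecided first among four components, then among three, and finally between two.

**Step 1: two equilibria.** Let $w^\circ$ be the probability vector with $w_1^\circ=0$ for which $r_l^\circ=a_lw_l^\circ$ exceeds $r_l^*$ by the same amount for $l=2,3,4$. Fix $\theta<1$ such that
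$$\theta>r_4^\circ/r_2^\circ>r_4^*/r_2^*,\qquad (1-\theta)a_2<r_2^*-r_4^*.$$

In the orthonormal coordinates $\delta_l/\sqrt{a_l}$, the matrix of (6) is $\operatorname{diag}(r)-zz^\top$, with $z_l=r_l/\sqrt{a_l}$. At $w^*$ and at $w^\circ$, interlacing shows that its top eigenvalue $\nu$ is simple and lies strictly between the two largest $r_l$. The corresponding eigenvector has $\delta_l\propto r_l/(r_l-\nu)$. We can therefore choose top eigenvectors $\xi$ at $w^*$ and $\zeta$ at $w^\circ$ with
$$\xi_2<\xi_3<\xi_4<0<\xi_1,\qquad \xi_4>\theta\xi_2,\qquad \zeta_2<0=\zeta_1<\zeta_4<\zeta_3 .$$

In the span of the means, define the cones
$$\begin{aligned}
\mathcal C&=\{\delta_2\le\delta_3\le\delta_4\le0\},\\
\mathcal D&=\{\delta_2=\min_l\delta_l,\ \ \delta_4\ge\theta\delta_2\},\\
\mathcal E&=\{\delta_2=\min_l\delta_l,\ \ \delta_3=\max_l\delta_l\}.
\end{aligned}$$
Then $\xi$ is interior to $\mathcal C\cap\mathcal D$, and $\zeta$ is interior to $\mathcal E$. It follows that the nonzero vectors of the dual cone $\mathcal C^*$ make a uniformly acute angle with $\xi$. The nonzero vectors of $\mathcal D$ do the same with $\zeta$, because
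$$\langle\zeta,\delta\rangle=\sum_{l=3,4}\frac{\zeta_l}{a_l}(\delta_l-\delta_2)\ge c|\delta_2|\ge c'\|\delta\|\qquad(\delta\in\mathcal D).$$

If a symmetric matrix $A_0$ has top spectral gap $g$, the angle $\omega\in(0,\pi/2)$ between $\delta$ and its top eigenvector satisfies
$$\dot\omega\le-\frac g2\sin2\omega+\|A-A_0\|.$$
Hence, for a small fixed $\varepsilon>0$, there is $T_0$ such that, on any interval of length at least $T_0$:

- (F1) if $\|w-w^*\|_\infty\le\varepsilon$ throughout, then $\mathcal C^*\setminus\{0\}$ is carried into $\mathcal C\cap\mathcal D$;
- (F2) if $\|w-w^\circ\|_\infty\le\varepsilon$ throughout, then $\mathcal D\setminus\{0\}$ is carried into the interior of $\mathcal E$.

We also take $\varepsilon$ small enough to preserve the strict ordering of the $r_l$ at both equilibria, the inequality $r_4<\theta r_2$ at $w^\circ$, and a positive lower bound on $w_2,w_3,w_4$ near $w^\circ$.

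**Step 2: the trajectory.** Take $\gamma$ valid in Lemma 5 for both equilibria. Fix $b\in(0,\frac12]$ so that $r_1/r_4\le b$ implies $w_1\le\gamma$. Put $c_0=(r_1^*-r_4^*)/2$ and $\tau_0=L-2N/c_0$. We choose $N$ large and then $L$ large. The constants below depend on neither. By the second identity in (13), $u_l-u_m\to r_l^*-r_m^*$ uniformly on $[\tau_0,L]$.

Apply Lemma 4 with $(i,j)=(3,4)$ and $\tau_1=L$, prescribing
$$r_2/r_4=\tfrac12,\qquad r_1/r_4=\exp(-N).$$
On $[\tau_0,L]$, while $\exp(-N)\le r_1/r_4\le1$, equation (4) puts the derivative of $\log(r_1/r_4)$ in $[-C,-c_0]$. Going backward from $L$, this ratio therefore reaches $b$ at a time $\tau_2$ with $cN\le L-\tau_2\le N/c_0$.

Lemma 5 with $S=\{2,3,4\}$ gives $\|w-w^\circ\|_\infty\le\varepsilon$ on $I_2=[\tau_2,L-C]$. At $\tau_2$, all four weights are then bounded below. A second application gives $\|w-w^*\|_\infty\le\varepsilon$ on $I_1=[\tau_0,\tau_2-C]$. For large $N$, both intervals are longer than $T_0$.

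Lemma 2 now determines the rankings:

- $r_3>r_4$ at all positive times, and $r_4>r_1$ from $\tau_2$ on.
- $r_1-r_2$ changes sign once, at a time $\tau_a$ between $I_1$ and $I_2$.
- $r_2-r_3$ changes sign once, at a time $\tau_b$ after $I_2$.

We also have $r_4\le\theta r_2$ on $[\tau_0,\tau_2]$. Indeed, at $r_4=\theta r_2$ the derivative of $\log(r_2/r_4)$ is at most
$$(1-\theta)a_2-(r_2^*-r_4^*)+o(1)<0.$$
A violation would therefore persist until $\tau_2$, where $r_4<\theta r_2$.

**Step 3: the reversal.** Let $\delta(0)=\mu_4-\mu_3$, which lies in $\mathcal C^*$.

On $[0,\tau_a]$ the $r_l$ are non-increasing in $l$. Every vector of $\mathcal C$ then has
$$\bar\delta=\sum_{l\ge2}(r_l-r_1)\,\delta_l/a_l\ge0.$$
By (6) and (7), $\mathcal C$ is invariant on this interval. The same holds with the coefficients run in reverse order. Since $A$ is symmetric, this shows that $J^\top$ preserves $\mathcal C$, and so $J$ preserves $\mathcal C^*$. By (F1), $\delta\in\mathcal C\cap\mathcal D$ at the end of $I_1$.

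The coordinate $\delta_2$ remains smallest until $\tau_a$, by the invariance of $\mathcal C$. It remains smallest on $[\tau_a,\tau_b]$ by (7), because $r_2$ is then the largest of the $r_l$. The condition $\delta_4\ge\theta\delta_2$ persists until $\tau_2$, because at equality
$$\dot\delta_4-\theta\dot\delta_2=r_4(\theta-1)\delta_2+(\theta r_2-r_4)(\bar\delta-\delta_2)\ge0.$$
So $\delta(\tau_2)\in\mathcal D$. By (F2), $\delta$ is interior to $\mathcal E$ at the end of $I_2$.

From then until $\tau_b$, both $r_2$ and $r_3$ exceed $r_1$ and $r_4$, so $\mathcal E$ is invariant by (7). After $\tau_b$, $r_3$ is the largest of the $r_l$, so $\delta_3$ remains the largest coordinate. Thus, after $I_2$,
$$\dot\delta_3-\dot\delta_4=r_4(\delta_3-\delta_4)+(r_3-r_4)(\delta_3-\bar\delta)\ge r_4(\delta_3-\delta_4).$$
Since $r_4$ is bounded below after $L$, we get $\delta_3-\delta_4\to+\infty$. But $\delta(0)$ is a negative multiple of the unit vector $\mathbf e$ along $\mu_3-\mu_4$. Hence $\langle\mathbf e,J\mathbf e\rangle\to-\infty$, and Lemma 4(iii) applies. ∎

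### C.5 Proof of Theorem 3

For a fixed initial point and a fixed $\sigma$, the Jacobian depends continuously on the weights and means. This remains true when some weights vanish or some means coincide. A strict inequality $\det(I+\lambda J)<0$ therefore survives small perturbations.

**(a)** We may give the remaining means very small weights, so it suffices to treat the triangle and the tetrahedron themselves. The triangle is covered by Theorem 1.

Scale the tetrahedron so that every $a_l=1$. Take $w^*=(4,3,2,1)/10$ and $p_l\propto\exp(2Lw_l^*)$. Then $u_l-u_m=(L/\tau)(w_l^*-w_m^*)$, and Lemma 7 applies.

**(b)** First let $K=4$, with $a_l=\|\mu_l\|^2$ strictly decreasing and $a_1<3a_4$. Put $w_l^*=\frac12-\kappa/a_l$. These numbers sum to one. They are positive because
$$\frac1\kappa>\frac1{a_4}+\frac3{a_1}>\frac2{a_4}.$$
We have $r_l^*=a_l/2-\kappa$. With equal weights,
$$u_l-u_m=\frac{a_l-a_m}2+\frac{\log(a_l/a_m)}{2\tau}.$$
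So Lemma 7 applies, with weights that do not depend on $L$.

For $K>4$, use the original coordinates, in which the means are orthogonal. Fix a small $\sigma$ and an initial point at which the four-component mixture has a negative determinant. Shift this point by $-R\sum_{l>4}\mu_l$. The first four exponents in (1) are unaffected by the shift. The other weights are at most $C\exp(-cRs)$ on $[0,1/\sigma]$, so their integrals tend to zero as $R\to\infty$. By Grönwall's inequality, the Jacobian converges to that of the four-component mixture. The determinant is therefore negative for large $R$.

**(c)** Apply Theorem 2 in the plane to the weights $(K-2,1,1)/K$, and fix a $\sigma$ for which straightness fails. Split the heavy component into $K-2$ components of weight $1/K$ with distinct, sufficiently close means. ∎

### C.6 Proof of Remark 1

Under the stated assumptions, $u_1>u_3$ and $u_2\ge u_3$ at all positive times. Also $u_1-u_3\le a_1/2$ for large $\tau$. Take a trajectory from Lemma 4 with $(i,j)=(1,3)$.

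By Lemma 2, $r_1>r_3$ at all positive times. Hence $A_{\mathbf{ef}}<0$ by (9). The vector $\delta=J\mathbf f$ therefore satisfies $\delta_{\mathbf e}<0<\delta_{\mathbf f}$ for $\tau>0$, and $\delta_{\mathbf e}\to-\infty$. Lemma 4(ii) gives $\langle n,\mathbf f\rangle<0$.

In the plane, the symmetric part of $\mathbf e n^\top$ has determinant $-\langle n,\mathbf f\rangle^2/4<0$. So the symmetric part of $J$ is indefinite for large $\tau$. This excludes the Monge map, whose Jacobian is positive semidefinite. It also excludes commuting velocity gradients, which would make $J$ symmetric and positive definite.

Finally, $\nabla v_t=(\sigma_t'/\sigma_t)I+A\,d\tau/dt$. The integrated spectral spread of $\nabla v_t$ is thus that of $A$ over $[0,1/(2\sigma^2)]$. In the notation of Lemma 4, the spread of $A$ is at least $\beta-2\|E\|$, and the integral of this quantity diverges as $\sigma\to0$. ∎
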